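# Learning Away the Bias of a Particle Filter with a Fixed Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters give biased posterior expectations, and the variational bound used to train them is generally loose for every proposal. Known remedies change the algorithm. We show that the proposal alone can remove the bias. For every number of particles there is a proposal under which the ordinary filter outputs an exact posterior sample, using one auxiliary uniform variable per step in continuous spaces. Exact proposals are precisely the stationary points of the stop-gradient particle filter of Ścibior and Wood, which explains what its proposal gradient learns. For smooth models on a cube and spline proposals of increasing resolution, joint stochastic gradient ascent tracks the gradient flow of the exact log-likelihood and drives the exact score to zero almost surely. This holds from any initialization, with any fixed number of particles and any resampling scheme. In linear Gaussian models, Gaussian proposals suffice for an exactly unbiased score. We also give a model in which stop-gradient training finds the maximum likelihood estimate while exact maximization of the variational bound does not.

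## 1 Introduction

A common way to train a sequential latent variable model is to run a particle filter with a small number $N$ of particles and ascend $\mathbb E\log\hat Z$ jointly in the model and the proposal (Maddison et al., 2017; Le et al., 2018; Naesseth et al., 2018). Greater proposal capacity does not make this objective exact. For $N>1$ it can equal the log-likelihood only if the intermediate targets are the smoothing marginals (Le et al., 2018, Proposition 2). Methods that achieve exactness at finite $N$ therefore learn new targets, or condition the filter on a trajectory from an earlier run.

Ścibior and Wood (2021) keep the filter unchanged and alter only its backward pass. Their model gradient is the score estimator of Poyiadjis et al. (2011), which is biased at finite $N$. Their construction also produces a gradient for the proposal. No objective was known for that gradient, and they left open whether it is useful.

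We show that it removes the bias of the model gradient. Its mean is a Stein discrepancy between the posterior and the law of the trajectory that the filter returns (Theorem 1). This discrepancy can be made zero for every $N$, because a proposal can compensate in advance for the distortion that resampling will cause (Theorem 2). The compensated filter retains the Monte Carlo rate (Theorem 3). With spline proposals, plain stochastic gradient ascent achieves this compensation on average over iterations, which suffices for ascent on the exact log-likelihood (Theorem 4).

Section 4 treats restricted proposal families and gives a bound that is uniform in the sequence length. Section 5 works out the linear Gaussian case and separates stop-gradient training from maximization of the bound.

## 2 Preliminaries

### 2.1 Particle filters

The observations $y_{1:T}$ are fixed. We write $z=x_{1:T}$ for a trajectory. If each $x_t$ has $d$ coordinates, we list the coordinates of $z$ in temporal order as $z_1,\dots,z_n$, with $n=dT$. Let
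$$\gamma_t(x_{1:t})=p_\theta(x_{1:t},y_{1:t}),\qquad \gamma_0=1,\qquad \ell_\theta=\log\gamma_T .$$
The log-likelihood is $L(\theta)=\log Z$, and the posterior is $\pi=\gamma_T/Z$.

A *proposal* is a sequence of positive conditional densities $q_t(x_t\mid x_{1:t-1})$, with product $q$. It may use the whole history and all observations. At step $t$ the filter draws ancestors $a_t^{1:N}$ from a resampling scheme $R(\cdot\mid\bar w_{t-1})$ if $t>1$. It extends each selected path independently using $q_t$ and assigns weights $w_t=\gamma_t/(\gamma_{t-1}q_t)$, whose normalized values are $\bar w_t^i$. With $\tilde z^i$ the lineage of final particle $i$, put
$$\hat Z=\prod_{t=1}^T\frac1N\sum_{i=1}^N w_t^i,\qquad \hat\pi(f)=\sum_{i=1}^N\bar w_T^i f(\tilde z^i),\qquad Q(f)=\mathbb E\,\hat\pi(f).$$

The *output law* $Q$ is the law of one lineage drawn according to the final weights. A proposal is **exact** if $Q=\pi$. Equivalently, the self-normalized estimator $\hat\pi(f)$ is unbiased for every integrable $f$. This does not require $\hat Z$ to be deterministic or the particles to be independent.

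We call $R$ *continuous* if the probability of each ancestor vector is continuous in the weights. Multinomial, stratified and systematic resampling are continuous.

### 2.2 The stop-gradient estimators

Let $\bot$ denote stop-gradient. Ścibior and Wood multiply the weight of each resampled particle by $\bar w^a/\bot(\bar w^a)$, where $a$ is its ancestor. This factor evaluates to one. Suppose the proposal has its own parameters $\phi$ and is reparameterized as $z=h_\phi(\epsilon)$. They show (Sections 3.1 and 4.1) that automatic differentiation of $\log\hat Z$ returns
$$\hat g_\theta=\hat\pi(\nabla_\theta\ell_\theta),\qquad 
\hat g_\phi=\sum_{i=1}^N\bar w_T^i\,\nabla_\phi\log\frac{\gamma_T(h_\phi(\tilde\epsilon^i))}{q_\phi(h_\phi(\tilde\epsilon^i))},\tag{1}$$
where $\tilde\epsilon^i$ is the noise along lineage $i$. By Fisher's identity, $\nabla L=\pi(\nabla_\theta\ell_\theta)$, so an exact proposal makes $\hat g_\theta$ unbiased.

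### 2.3 Causal vector fields

Several results use the following assumption.

**Assumption 1.** The states lie in $[0,1]^d$ and $\theta$ ranges over a Euclidean space. The function $\ell_\theta(z)$ is smooth, each of its partial derivatives of order at least one is bounded, and $L$ is bounded above.

A *causal field* on $[0,1]^n$ is a smooth vector field $v$ whose component $v_j$ depends only on $z_1,\dots,z_j$ and vanishes when $z_j\in\{0,1\}$. The Stein operator is
$$\mathcal Sv=\sum_{j=1}^n\big(\partial_jv_j+v_j\,\partial_j\ell_\theta\big)=\frac{\operatorname{div}(\pi v)}{\pi}.$$
Integration by parts gives $\pi(\mathcal Sv)=0$ for every causal field.

## 3 Method

We identify the stationary points of the proposal gradient, show that they exist, and then analyze training. Proofs are in the supplementary materials.

### 3.1 What the proposal gradient measures

Suppose $h_\phi$ is a smooth family of diffeomorphisms. A parameter direction $\delta$ moves trajectories with velocity $v_\delta=(\partial_\phi h_\phi\,\delta)\circ h_\phi^{-1}$. The derivative of $\ell_\theta(h_\phi(\epsilon))$ in this direction is $v_\delta\cdot\nabla_z\ell_\theta$. By the change of variables formula, the derivative of $-\log q_\phi(h_\phi(\epsilon))$ is $\operatorname{div}v_\delta$. Hence
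$$\langle\hat g_\phi,\delta\rangle=\hat\pi(\mathcal Sv_\delta),\qquad \mathbb E\langle\hat g_\phi,\delta\rangle=Q(\mathcal Sv_\delta).\tag{2}$$

Every causal field $v$ can be obtained by appending the flow layer $z\mapsto z+sv(z)$ to a proposal and differentiating at $s=0$. The resulting proposal is still sequential, and (2) then needs no smoothness of the original proposal. We call a proposal *stationary* if the mean gradient vanishes for all such layers.

**Theorem 1.** Under Assumption 1, for any $N$ and $R$, a proposal is stationary if and only if it is exact.

### 3.2 Exact proposals

Proposing from the posterior is generally not exact. Take $N=T=2$ with multinomial resampling. Let $x_1\in\{0,1\}$ be uniform under the first target, and let the second step only reweight, so that $\pi(x_1=0)=5/13$. If $q_1(0)=s$, then
$$Q(x_1=0)=s^2+2s(1-s)\Big[(1-s)^2+2s(1-s)\tfrac5{13}\Big].$$
The choice $s=5/13\approx0.385$ gives about $0.413$, because resampling pulls the particles toward the first target. The choice $s=1/3$ overshoots the posterior and gives exactly $5/13$.

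Such compensation is possible in general. To state this, we define the *padded* model by appending to each state an independent uniform variable $u_t\in(0,1)$ that affects nothing else. The filter runs as before, and its proposal generates $(x_t,u_t)$.

**Theorem 2.** Let $N,T\ge1$ and let $R$ be continuous.

1. If the state space is finite and the $\gamma_t$ are positive, an exact proposal exists.
2. If the state space is $\mathbb R^d$ or $[0,1]^d$ and the $\gamma_t$ are continuous, positive and integrable, the padded model has an exact proposal. Without padding, $\inf_q\|Q-\pi\|_{\mathrm{TV}}=0$.

No mixing assumption or relation between $N$ and $T$ is needed. Under Assumption 1, the exact padded proposal is stationary by (2).

An exact filter would be of little use if it worked by collapsing onto one particle. The next result excludes this.

**Theorem 3.** Use multinomial resampling, and suppose that
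$$B^{-1}\le \frac{p_\theta(x_{1:t}\mid y_{1:T})}{p_\theta(x_{1:t}\mid y_{1:t})}\le B\qquad\text{for all }t.$$
There is a constant $C=C(B,T)$ such that, for every $N$, every exact proposal, padded or not, satisfies $\operatorname{Var}\hat\pi(f)\le C\|f\|_\infty^2/N$.

### 3.3 Learning the model and the proposal

We now analyze training with autoregressive linear splines. Fix a resolution $M\ge2$ and a memory $m$. To generate $z_j$, find the cell $c$ of the uniform grid of mesh $1/M$ that contains the preceding $\min(m,j-1)$ coordinates. This cell has knots
$$0=\phi_{j,c,0}<\phi_{j,c,1}<\dots<\phi_{j,c,M}=1.$$
Draw a uniform $\epsilon_j$ and obtain $z_j$ from the piecewise linear map that sends $b/M$ to $\phi_{j,c,b}$. There are $D\le nM^{m+1}$ free knots. They are restricted to the polytope $\mathcal K$ on which consecutive knots are at least $M^{-2}$ apart. The cell lookup has derivative zero almost surely.

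Each iteration runs a fresh filter, computes (1), and sets
$$\theta_{k+1}=\theta_k+\alpha\,\hat g_{\theta,k},\qquad \phi_{k+1}=\Pi_{\mathcal K}(\phi_k+\eta\,\hat g_{\phi,k}),\tag{3}$$
where $\Pi_{\mathcal K}$ is Euclidean projection.

**Theorem 4.** Let Assumption 1 hold, let $N$ and $R$ be arbitrary, and take $m=n-1$ and $\eta=M^{-5}$. The constants below do not depend on $N$, $R$, $M$, $K$ or the initialization.

1. If $\alpha=0$, then for every smooth $f$ and every $K\ge1$,
$$\mathbb E\Big|\frac1K\sum_{k<K}\hat\pi_k(f)-\pi(f)\Big|\le C_f\Big(\frac NM+\frac{M^{n+5}}K\Big).$$
2. If $\alpha=M^{-n-6}$ and $\vartheta$ solves $\dot\vartheta=\nabla L(\vartheta)$ with $\vartheta(0)=\theta_0$, then
$$\mathbb E\max_{k\le1/\alpha}\|\theta_k-\vartheta(k\alpha)\|\le C\,\frac NM .$$
3. Run consecutive epochs of $1/\alpha$ steps as in part 2, with $M=2,4,8,\dots$ and $N$ fixed. Carry $\theta$ between epochs and initialize the knots anywhere in $\mathcal K$. Then $\nabla L(\theta_k)\to0$ almost surely.

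The proof uses no objective for $\phi$, and does not need $\phi_k$ to converge. For a bounded smooth function $\Phi$, the sum of $\eta\langle\hat g_{\phi,k},\nabla\Phi(\phi_k)\rangle$ nearly telescopes. The direction that moves every knot along a causal field $v$ is such a gradient, since each knot's velocity depends only on its own position. The corresponding inner product is approximately $\hat\pi_k(\mathcal Sv)$, as in (2). This expression is linear in $\hat\pi_k$, so the averaged output satisfies the Stein identities however the individual iterates behave.

## 4 Extensions

### 4.1 Restricted proposal families

A smooth parametric family, such as a neural flow, enforces only some of the Stein identities. The remaining bias is bounded by a product of two errors.

**Proposition 1.** Let Assumption 1 hold, let the fields $v_\delta$ be causal, and suppose $\mathbb E\hat g_\phi=0$. For each component $\theta_i$, put $s_i=\partial_{\theta_i}(\ell_\theta-L)$. Then
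$$|\mathbb E\hat g_{\theta_i}-\partial_{\theta_i}L|\le\sqrt{\chi^2(Q\,\|\,\pi)}\;\min_\delta\|s_i-\mathcal Sv_\delta\|_{L^2(\pi)}.$$

The first factor is the error of the filter. The second measures how well the proposal family can imitate a change of the model. The score is unbiased if either factor vanishes.

### 4.2 Long sequences

Full memory makes the spline table exponentially large in $T$. A contraction condition avoids this. Consider a Markov state space model with states in $[0,1]$, at a fixed $\theta$. Let $\pi_t(x_t\mid x_{t-1})$ be the posterior transition density, with $\pi_1$ the initial density, and let $F_t$ be its distribution function. Then
$$J_t=-\partial_{x_{t-1}}F_t/\pi_t$$
is the derivative of $x_t$ with respect to $x_{t-1}$ at a fixed posterior quantile.

**Theorem 5.** Suppose the $\log\pi_t$ are smooth, with first and second derivatives in $(\theta,x_{t-1},x_t)$ bounded by $B_0$, and $|J_t|\le\rho$ for some $\rho\in(0,1)$. Run (3) with $\alpha=0$, $\eta=M^{-5}$ and any $m\ge1$. For any $N$ and $R$,
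$$\frac1T\,\mathbb E\Big\|\frac1K\sum_{k<K}\hat g_{\theta,k}-\nabla L\Big\|\le C\Big(\frac NM+\rho^m+\frac{M^{m+6}}K\Big),$$
where $C$ depends only on $B_0$, $\rho$ and the dimension of $\theta$.

At fixed $N$, any prescribed accuracy per observation is therefore reached with $O(T)$ parameters and a number of iterations independent of $T$. This includes $T\gg N$, where the lineages have almost completely coalesced.

## 5 Examples

### 5.1 Linear Gaussian State Space Model

Consider a linear Gaussian model with positive definite covariances and coefficients smooth in $\theta$. Use the proposal
$$z_j=\psi_j\cdot(1,z_1,\dots,z_{j-1})+\sigma_j\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,1),\tag{4}$$
with $\phi=(\psi,\sigma)$ and $\sigma_j>0$. It has $O(n^2)$ parameters.

**Theorem 6.** Let $N$ be arbitrary and let $R$ be continuous.

1. $\mathbb E\hat g_\phi=0$ if and only if $Q$ has the posterior mean and covariance. In that case $\mathbb E\hat g_\theta=\nabla L(\theta)$.
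2. For every $\theta$ such a $\phi$ exists. Hence the values of $\theta$ at joint stationary points are exactly the critical points of $L$.
3. Fix $\theta$, and additionally apply stop-gradient to the inputs $z_1,\dots,z_{j-1}$ of the $j$th proposal conditional. Along every solution of $\dot\phi=\mathbb E\hat g_\phi$, the average of $\mathbb E\hat g_\theta$ over $[0,\tau]$ is $\nabla L(\theta)+O(1/\tau)$.

### 5.2 A Model on Which the Bound Fails

The preceding guarantees would not follow from a perfect gradient of the variational bound.

**Theorem 7.** For every $N\ge2$, with multinomial resampling, there is a two-step model satisfying Assumption 1 whose unique maximum likelihood estimate is $\theta=0$, and for which both statements hold:

1. The procedure of Theorem 4(3) converges to $0$ almost surely.
2. Every maximizing sequence for $\mathbb E\log\hat Z$, over $\theta$ and all proposals, eventually has $|\theta|>1$.

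## 6 Related Work

Naesseth et al. (2018) regard the output law as a variational family and optimize $\mathbb E\log\hat Z$ as a surrogate. Maddison et al. (2017) and Le et al. (2018) show that this surrogate is generally not tight. Le et al. also record the accepted view that most problems admit no proposals for which sequential Monte Carlo produces exact posterior samples. Theorem 2 shows otherwise when exactness refers to the output law and the proposal may see all observations.

Twisted methods attain exactness at finite $N$ by changing the intermediate targets (Guarniero et al., 2017; Lawson et al., 2022). Conditional particle filters give exact learning at fixed $N$ (Lindsten, 2013; Naesseth et al., 2020), unbiased smoothing (Jacob et al., 2020), and perfect simulation (Lee et al., 2014). These are the closest existing guarantees. Our results concern unconditional runs with the ordinary filtering targets. Relaxed or reparameterized resampling (Corenflos et al., 2021; Lai et al., 2022; Cumlin and Chatterjee, 2026) improves gradients of particle objectives, which is a different aim. Tan et al. (2024) analyze the bias and variance of a family of model gradients that includes the stop-gradient estimator.

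Our proofs borrow three ideas. The first is the relation between transporting a distribution and the Stein operator (Liu and Wang, 2016), together with the use of such identities as control variates (Assaraf and Caffarel, 1999). The second is the transport equation view of reparameterization (Jankowiak and Obermeyer, 2018). Lemma 2 below is its classical Knothe–Rosenblatt solution. The third is that online gradient ascent has vanishing regret against inward-pointing gradient fields (Ahunbay, 2024; see also Cai et al., 2025, and Soleymani et al., 2026). We show that, for spline proposals, these deviations are rich enough to identify the output law of a particle filter.

## 7 Discussion

With resampling, a tight bound and an exact sampler are different goals. The first is generally unattainable. The second is attainable, and it is the one that the stop-gradient estimator pursues.

Theorem 4 is a guarantee about the limit of flexible proposals. Its tables are large, its step sizes are conservative, and it requires $M\gg N$. It does not show that more particles accelerate training, or remove the signal-to-noise problem described by Rainforth et al. (2018). We prove convergence of the averaged output, and leave convergence of the proposal iterates open. We also leave open global convergence for neural or amortized proposals, and whether padding can always be omitted in Theorem 2. We report no experiments.

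## References

Ahunbay, M. Ş. (2024). First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174.

Assaraf, R., Caffarel, M. (1999). Zero-variance principle for Monte Carlo algorithms. *Physical Review Letters*.

Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., Zheng, W. (2025). Proximal regret and proximal correlated equilibria. arXiv:2511.01852.

Corenflos, A., Thornton, J., Deligiannidis, G., Doucet, A. (2021). Differentiable particle filtering via entropy-regularized optimal transport. *ICML*.

Cumlin, F., Chatterjee, S. (2026). Differentiable systematic resampling for variational sequential Monte Carlo. arXiv:2610.12094.

Guarniero, P., Johansen, A. M., Lee, A. (2017). The iterated auxiliary particle filter. *JASA*.

Jacob, P. E., Lindsten, F., Schön, T. B. (2020). Smoothing with couplings of conditional particle filters. *JASA*.

Jankowiak, M., Obermeyer, F. (2018). Pathwise derivatives beyond the reparameterization trick. *ICML*.

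Kallenberg, O. (2021). *Foundations of Modern Probability*, 3rd edition. Springer.

Lai, J., Domke, J., Sheldon, D. (2022). Variational marginal particle filters. *AISTATS*.

Lawson, D., Raventós, A., Warrington, A., Linderman, S. (2022). SIXO: Smoothing inference with twisted objectives. *NeurIPS*.

Le, T. A., Igl, M., Rainforth, T., Jin, T., Wood, F. (2018). Auto-encoding sequential Monte Carlo. *ICLR*.

Lee, A., Doucet, A., Łatuszyński, K. (2014). Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

Lindsten, F. (2013). An efficient stochastic approximation EM algorithm using conditional particle filters. *ICASSP*.

Liu, Q., Wang, D. (2016). Stein variational gradient descent. *NeurIPS*.

Maddison, C. J., et al. (2017). Filtering variational objectives. *NeurIPS*.

Naesseth, C. A., Linderman, S. W., Ranganath, R., Blei, D. M. (2018). Variational sequential Monte Carlo. *AISTATS*.

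Naesseth, C. A., Lindsten, F., Blei, D. M. (2020). Markovian score climbing. *NeurIPS*.

Poyiadjis, G., Doucet, A., Singh, S. S. (2011). Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*.

Rainforth, T., et al. (2018). Tighter variational bounds are not necessarily better. *ICML*.

Ścibior, A., Wood, F. (2021). Differentiable particle filtering without modifying the forward pass. arXiv:2106.10314.

Soleymani, A., Farina, G., Jaillet, P. (2026). Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.

Tan, K., et al. (2024). Automatic differentiation for inference on partially observed Markov process models. arXiv:2407.03085.

# Supplementary Materials

## A Detailed derivations

### A.1 The output law

For an ancestor table $\mathbf a$, let $\mathbb E_{\mathbf a}$ denote expectation when the particles are generated with their ancestors forced to equal $\mathbf a$. Under this law every lineage follows the proposal. Summing over the finitely many tables gives
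$$Q(f)=\sum_{\mathbf a}\sum_{i=1}^N\mathbb E_{\mathbf a}\Big[f(\tilde z^i)\,\bar w_T^i\prod_{t=2}^TR(a_t^{1:N}\mid\bar w_{t-1})\Big].\tag{5}$$

**Lemma 1.** For any resampling scheme and any measurable set $A$,
$$\big(2^{-T}q(A)\big)^{NT}\le Q(A)\le N^Tq(A).$$

*Proof.* Let $\mu_t$ be the expected counting measure of the $N$ paths at time $t$. Then $\mu_1=Nq_1$. Each path has at most $N$ children, so $\mu_t\le N\mu_{t-1}\otimes q_t$. Thus $Q\le\mu_T\le N^Tq$.

For the lower bound assume $q(A)>0$, and call $x_{1:t}$ good if $q(A\mid x_{1:t})\ge2^{-t}q(A)$. These conditional probabilities form a martingale in $[0,1]$, so a child of a good path at time $t-1$ is good with probability at least $2^{-t}q(A)$. The children are independent given their ancestors. All $NT$ paths are therefore good with probability at least $(2^{-T}q(A))^{NT}$. A good path at time $T$ lies in $A$. ∎

### A.2 Solving the Stein equation

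**Lemma 2.** Under Assumption 1, for every smooth $f$ there is a causal field $v$ with $\mathcal Sv=f-\pi(f)$. If $f$ and all its derivatives in $(\theta,z)$ are bounded, the same holds for $v$.

*Proof.* Assume $\pi(f)=0$. Let $\pi^{(j)}$ be the marginal density of $z_{1:j}$, and let $f^{(j)}=\mathbb E_\pi[f\mid z_{1:j}]$. We construct the components successively so that
$$\sum_{i\le j}\partial_i(\pi^{(j)}v_i)=\pi^{(j)}f^{(j)}.\tag{6}$$
This holds for $j=0$. Given $v_1,\dots,v_{j-1}$, put
$$H_j=\pi^{(j)}f^{(j)}-\sum_{i<j}\partial_i(\pi^{(j)}v_i),\qquad v_j=\frac1{\pi^{(j)}}\int_0^{z_j}H_j(z_{1:j-1},s)\,ds.$$
Then (6) holds for $j$. Also $\int_0^1H_j\,dz_j=0$ by (6) for $j-1$, so $v_j$ vanishes at both endpoints. The case $j=n$ is the desired equation.

Assumption 1 bounds $\pi$ above and away from zero, and bounds its derivatives, uniformly in $\theta$. The construction preserves boundedness of all derivatives. ∎

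### A.3 One step of the spline update

Let $\Delta_j(z)$ be the length of the knot interval containing $z_j$, and let $\Delta=\sum_j\Delta_j$. The conditional proposal density of $z_j$ is $1/(M\Delta_j)$.

For a direction $\delta$, extended by zero at the endpoint knots, let $\tilde\delta_j$ be the piecewise linear function of $z_j$ with value $\delta_{j,c,b}$ at $\phi_{j,c,b}$, where $c$ is the cell of the history. Differentiating (1) gives $\hat g_\phi=\hat\pi(G)$, where
$$\langle G(z),\delta\rangle=\sum_j\big(\partial_j\tilde\delta_j+\tilde\delta_j\,\partial_j\ell_\theta\big).\tag{7}$$

Coordinate $j$ is generated $N$ times in a run. Each time, an interval is chosen uniformly among $M$ intervals of total length one. Since $\hat\pi(\Delta_j)$ is at most the sum of these $N$ lengths,
$$\mathbb E\,\hat\pi(\Delta)\le nN/M.\tag{8}$$

**Lemma 3.** Let $v$ be a causal field for which $v_j$ depends only on $z_j$ and the preceding $m$ coordinates. Suppose that $B\ge1$ bounds, for every $j$,
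$$|\partial_j\ell_\theta|,\quad |v_j|,\quad|\partial_jv_j|,\quad|\partial_j^2v_j|,\quad\sum_{i<j}\big(|\partial_iv_j|+|\partial_i\partial_jv_j|\big).$$
With $\bar c$ the center of cell $c$, define
$$\Phi_v(\phi)=\sum_{j,c}\sum_{b=1}^{M-1}\Big[\int_0^{\phi_{j,c,b}}v_j(\bar c,s)\,ds-\frac BM\Big(\phi_{j,c,b}-\frac bM\Big)^2\Big].$$
Then $|\Phi_v|\le2BD$ on $\mathcal K$. For $\phi\in\mathcal K$ and $\phi^+=\Pi_{\mathcal K}(\phi+\eta\hat g_\phi)$, almost surely
$$\hat\pi(\mathcal Sv)\le\frac{\Phi_v(\phi^+)-\Phi_v(\phi)}\eta+C_B\Big(n\eta M^4+\frac nM+\hat\pi(\Delta)\Big),\tag{9}$$
where $C_B$ depends only on $B$.

*Proof.* The bound on $\Phi_v$ is immediate. Write $\nabla\Phi_v=U+(2B/M)V$, with
$$U_{j,c,b}=v_j(\bar c,\phi_{j,c,b}),\qquad V_{j,c,b}=b/M-\phi_{j,c,b}.$$
Both formulas give zero at $b=0$ and $b=M$.

*Interpolation.* On the selected interval, $\tilde U_j$ and its slope differ from $v_j(\bar c,\cdot)$ and its derivative by at most $B\Delta_j$. Replacing $\bar c$ by the actual history costs at most $B/M$ in each. Moreover, $|\tilde V_j|\le1$ and $\partial_j\tilde V_j=1/(M\Delta_j)-1\ge-1$. By (7),
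$$\hat\pi(\mathcal Sv)\le\langle\hat g_\phi,\nabla\Phi_v(\phi)\rangle+C_B\big(n/M+\hat\pi(\Delta)\big).\tag{10}$$

*Projection.* Along $\nabla\Phi_v$, a gap of the minimal length $M^{-2}$ changes at rate at least
$$-BM^{-2}+(2B/M)(M^{-1}-M^{-2})\ge0.$$
So $\nabla\Phi_v(\phi^+)$ is a feasible direction at $\phi^+$. The optimality condition for the projection gives
$$\eta\langle\hat g_\phi,\nabla\Phi_v(\phi^+)\rangle\le\langle\phi^+-\phi,\nabla\Phi_v(\phi^+)\rangle.$$

*Taylor expansion.* The Hessian of $\Phi_v$ is diagonal with entries bounded by $2B$, and $\|\phi^+-\phi\|\le\eta\|\hat g_\phi\|$. Hence
$$\eta\langle\hat g_\phi,\nabla\Phi_v(\phi)\rangle\le\Phi_v(\phi^+)-\Phi_v(\phi)+3B\eta^2\|\hat g_\phi\|^2.$$
Each $G(z)$ has at most $2n$ nonzero entries, each bounded by $B+M^2$. Therefore $\|\hat g_\phi\|^2\le2n(B+M^2)^2$. Combining this with (10) proves (9). ∎

## B Proofs

### B.1 Theorem 1 and Proposition 1

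If $Q=\pi$, then $Q(\mathcal Sv)=0$ for every causal $v$. Conversely, stationarity and Lemma 2 give $Q(f)=\pi(f)$ for every smooth $f$, so $Q=\pi$.

For the proposition, $\pi(s_i)=\pi(\mathcal Sv_\delta)=Q(\mathcal Sv_\delta)=0$. The bias $Q(s_i)$ therefore equals $(Q-\pi)(s_i-\mathcal Sv_\delta)$ for every $\delta$. Apply the Cauchy–Schwarz inequality. ∎

### B.2 Theorem 2

**Finite spaces.** The probability vectors on trajectories that satisfy $q\ge N^{-T}\pi$ form a compact convex set. Each defines a proposal through its conditionals, and its output law $Q_q$ is continuous in $q$ by (5). Lemma 1 shows that
$$q\longmapsto q+N^{-T}(\pi-Q_q)$$
maps this set into itself. Brouwer's theorem gives a fixed point, at which $Q_q=\pi$. This argument applies to arbitrary positive targets $\gamma_t$.

**Continuous spaces.** A coordinatewise change of variables leaves the weights unchanged, so we may take the state space to be $(0,1)^d$. Let $\gamma_t^k$ be the average of $\gamma_t$ over dyadic cells of side $2^{-k}$. These functions converge to $\gamma_t$ locally uniformly and in $L^1$. Apply the finite result to the cells, and draw positions uniformly within cells. This gives a proposal $q^k$ that is exact for the targets $\gamma^k$, whose posterior we call $\pi^k$.

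The densities $q^k$ may oscillate. We therefore take a limit of their distributions, and use the padding to realize it.

*Step 1: marks.* Define compact metrizable spaces
$$E_T=[0,1]^d\times[0,\infty],\qquad E_t=[0,1]^d\times[0,\infty]\times\mathcal P(E_{t+1}),$$
where $\mathcal P$ denotes probability measures with the weak topology. The *mark* $e_t=(x_t,\lambda_t,\nu_t)$ of a particle records its position, its conditional proposal density, and, for $t<T$, the law of a child's mark.

Every $\nu_0\in\mathcal P(E_1)$ defines a law $\mathbf q$ on mark sequences by drawing $e_t\sim\nu_{t-1}$. This law is weakly continuous in $\nu_0$. So is the joint law of all particles' marks under any forced ancestor table. The proposal $q^k$ determines $\nu_0^k$ by backward recursion. Pass to a subsequence with $\nu_0^k\to\nu_0$, so that $\mathbf q^k\to\mathbf q$.

*Step 2: the limit is regular.* Call a mark regular if its position is interior and $0<\lambda_t<\infty$. We have $q^k(\lambda_t<\varepsilon)\le\varepsilon$. The set of trajectories with some $\lambda_t>1/\varepsilon$, or with a coordinate within $\varepsilon$ of the boundary, has Lebesgue measure $O(\varepsilon)$.

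The densities $\pi^k$ are uniformly integrable, so this set has uniformly small $\pi^k$-probability. By exactness and the lower bound in Lemma 1, it has uniformly small $q^k$-probability. The laws $\mathbf q^k$ are thus tight on the open set of regular sequences, and $\mathbf q$ is concentrated on that set.

*Step 3: the limit is exact.* Run the filter on marks from $\nu_0$, with weights $\gamma_t/(\gamma_{t-1}\lambda_t)$. Call its output law $\mathbf Q$, and define $\mathbf Q^k$ from $\nu_0^k$ and $\gamma^k$ in the same way. The selection probabilities in (5) are bounded and continuous on regular configurations, and their versions for $\gamma^k$ converge locally uniformly there. Step 2 then gives $\mathbf Q^k\to\mathbf Q$.

Exactness of $q^k$ says that $\mathbf Q^k=(\pi^k/\prod_t\lambda_t)\,\mathbf q^k$. Testing against continuous functions with compact support in the regular set yields
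$$\mathbf Q(de)=\frac{\pi(x_{1:T})}{\lambda_1\cdots\lambda_T}\,\mathbf q(de).\tag{11}$$

The same tightness and locally uniform convergence show that replacing $\gamma^k$ by $\gamma$ in (5), while keeping $q^k$, changes the output by $o(1)$ in total variation. Since $\pi^k\to\pi$ in $L^1$, this proves the claim without padding.

*Step 4: normalization.* Call $\nu\in\mathcal P(E_t)$ *proper* if the position marginal of $\lambda^{-1}\nu$ is Lebesgue measure. Under $\mathbf q^k$ all the $\nu_t$ are proper. The weaker condition
$$\int f(x)\lambda^{-1}\,d\nu\le\int f(x)\,dx\qquad\text{for all continuous }f>0$$
is closed, by lower semicontinuity. It therefore holds for all the $\nu_t$, $\mathbf q$-almost surely.

Integrating backward in $t$ shows that the position marginal of $\prod_t\lambda_t^{-1}\nu_{t-1}(de_t)$ is at most Lebesgue measure. By (11) it integrates the strictly positive density $\pi$ to one, so it equals Lebesgue measure. A product of sub-probability kernels has mass one only if each kernel has mass one almost everywhere. Hence all the $\nu_t$ are proper $\mathbf q$-almost surely.

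*Step 5: realization.* Probability kernels between Polish spaces admit measurable disintegrations and can be sampled measurably from one uniform variable (Kallenberg, 2021). So there is a measurable map $\Xi_t(\nu,x,u)\in E_t$, with position $x$, whose law is $\lambda^{-1}\nu$ whenever $\nu$ is proper and $(x,u)$ is uniform. On padded trajectories define recursively
$$e_t=\Xi_t(\nu_{t-1},x_t,u_t),\qquad q_t(x_t,u_t\mid x_{1:t-1},u_{1:t-1})=\lambda_t.$$
After modification on a null set this is a positive proposal, and its marks have law $\mathbf q$.

In (5), the selection probabilities depend only on marks. The conditional law of the other particles' marks given a lineage depends only on that lineage's marks. Therefore $dQ/dq$ is a function of the marks, and (11) identifies it as $\pi/\prod_t\lambda_t$. Since $q$ has density $\prod_t\lambda_t$, the padded output has density $\pi(x_{1:T})$. ∎

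### B.3 Theorem 3

Normalize every $\gamma_t$ to integrate to one, which does not affect the filter. Let $\beta_t=\pi(x_{1:t})/\gamma_t\in[B^{-1},B]$, with $\beta_0=\beta_T=1$. Write $\pi_t$ for the posterior conditional density of $x_t$, and put
$$r_t=w_t\beta_t=\beta_{t-1}\pi_t/q_t.$$
Given its parent, a particle's $r_t$ has mean $\beta_{t-1}$. Let $\omega_t^i$ be the probability, given the filter up to time $t$, that the output descends from particle $i$. We prove by backward induction that, for large $N$, almost surely
$$\Big|\,\omega_t^i\Big/\frac{r_t^i}{\sum_jr_t^j}-1\Big|\le\frac{A_t}N,\qquad r_t\le2B(1+2A_t).\tag{12}$$
All constants and thresholds depend only on $B$ and $T$. The first inequality holds at $T$ with $A_T=0$.

*The first inequality at $t$ implies the second.* Let $\xi$ be the parent path of particle 1, and define
$$Y=\sum_{j\ge2}r_t^j,\qquad \Psi_\xi(r)=\mathbb E[(r+Y)^{-1}\mid\xi].$$
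Given $\xi$, the position $x_t^1$ is independent of $Y$, and $\mathbb E[Y\mid\xi]\le NB$. By exchangeability and the first inequality, the time-$t$ marginal density of $Q$ is within a factor $1\pm A_t/N$ of
$$c(\xi)\,\pi_t(x\mid\xi)\,\Psi_\xi(r_t(\xi,x)),$$
where $c(\xi)$ does not depend on $x$.

By exactness this marginal equals $\pi(\xi)\pi_t(x\mid\xi)$. Also $r_t(\xi,\cdot)\le B$ on a set of positive measure, and $\Psi_\xi$ is decreasing. Hence $r=r_t(\xi,x)$ satisfies $\Psi_\xi(r)/\Psi_\xi(B)\ge1-2A_t/N$ almost everywhere.

Suppose $r>B$. Decreasing functions of $Y$ are nonnegatively correlated. Using this and then Jensen's inequality,
$$\Psi_\xi(B)-\Psi_\xi(r)=\mathbb E\Big[\frac{r-B}{(B+Y)(r+Y)}\,\Big|\,\xi\Big]\ge\Psi_\xi(B)\,\frac{r-B}{r+NB}.$$
Thus $(r-B)/(r+NB)\le2A_t/N$. For $N\ge4A_t$ this gives $r\le2B(1+2A_t)$.

*Both inequalities at $t$ imply the first at $t-1$.* Condition on the filter up to time $t-1$. Within a factor $1\pm A_t/N$, the probability $\omega_{t-1}^i$ equals
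$$\bar w_{t-1}^i\,\mathbb E\Big[\frac{Nr_t^1}{r_t^1+Y}\,\Big|\,a_t^1=i\Big].$$
The summands of $Y$ are independent and bounded, with mean $b=\sum_j\bar w_{t-1}^j\beta_{t-1}^j\in[B^{-1},B]$. Let $\zeta=(r_t^1+Y)/(Nb)-1$. Given particle 1, both $\mathbb E\zeta$ and $\mathbb E\zeta^2$ are $O(1/N)$.

On $\{\zeta\ge-1/2\}$ the integrand is $(r_t^1/b)(1-\zeta+O(\zeta^2))$. The complement has exponentially small probability by Hoeffding's inequality, and the integrand never exceeds $N$. The expectation is therefore $(\beta_{t-1}^i/b)(1+O(1/N))$. Since $\bar w_{t-1}^i\beta_{t-1}^i/b=r_{t-1}^i/\sum_jr_{t-1}^j$, the induction is complete.

By (12), all weights $w_t\le Br_t$ are bounded independently of $N$. The error $\hat Z\hat\pi(f)-\pi(f)$ is then a sum of $T$ martingale increments. Each is a bounded multiple of an average of $N$ conditionally independent centered variables bounded by $C\|f\|_\infty$. Its second moment is thus at most $C\|f\|_\infty^2/N$. Apply this to $f$ and to $1$, and use
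$$|\hat\pi(f)-\pi(f)|\le|\hat Z\hat\pi(f)-\pi(f)|+\|f\|_\infty|\hat Z-1|.$$
Enlarging $C$ covers the remaining small values of $N$. ∎

### B.4 Theorem 4

**Part 1.** Take $v$ from Lemma 2 and apply (9) to $v$ and $-v$. Averaging over $k$ telescopes the potentials and leaves at most $4BD/(\eta K)$ from them. Now use $D\le nM^n$, $\eta=M^{-5}$ and (8).

**Part 2.** Fix a component $i$ and a sign. Lemma 2 gives causal fields $v^\theta$ with
$$\mathcal Sv^\theta=\pm\,\partial_{\theta_i}(\ell_\theta-L(\theta)).$$
They satisfy Lemma 3 with one constant $B$ for all $\theta$, and $\Phi_{v^\theta}(\phi)$ is $CD$-Lipschitz in $\theta$. Also $\|\theta_{k+1}-\theta_k\|\le C\alpha$. For $K\le1/\alpha$ it follows that
$$\sum_{k<K}\big[\Phi_{v^{\theta_k}}(\phi_{k+1})-\Phi_{v^{\theta_k}}(\phi_k)\big]\le CD(1+K\alpha)\le2CD.$$
Multiply (9) by $\alpha$ and sum. Since $\alpha D/\eta\le n/M$, using all components and both signs gives
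$$\max_{K\le1/\alpha}\Big\|\alpha\sum_{k<K}\big(\hat g_{\theta,k}-\nabla L(\theta_k)\big)\Big\|\le C\Big(\frac1M+\alpha\sum_{k<1/\alpha}\hat\pi_k(\Delta)\Big)=:\mathcal E.$$
By (8), $\mathbb E\mathcal E\le CN/M$. The function $\nabla L$ is bounded and Lipschitz, so the discrete Grönwall inequality gives $\max_{k\le1/\alpha}\|\theta_k-\vartheta(k\alpha)\|\le C(\mathcal E+\alpha)$.

**Part 3.** Let $\theta^{(e)}$ be the start of epoch $e$, and let $\mathcal E_e$ be the maximal tracking error in that epoch. Part 2 gives $\mathbb E\mathcal E_e\le CN2^{-e}$, so $\sum_e\mathcal E_e<\infty$ almost surely.

If $\Lambda$ bounds the Hessian of $L$, then $\|\nabla L\|$ changes by at most a factor $\exp(\Lambda)$ during one unit of gradient flow. Therefore
$$L(\theta^{(e+1)})\ge L(\theta^{(e)})+\exp(-2\Lambda)\|\nabla L(\theta^{(e)})\|^2-C\mathcal E_e.$$
As $L$ is bounded above, $\sum_e\|\nabla L(\theta^{(e)})\|^2<\infty$ almost surely. Throughout epoch $e$ we have $\|\nabla L(\theta_k)\|\le\exp(\Lambda)\|\nabla L(\theta^{(e)})\|+\Lambda\mathcal E_e$, which tends to zero. ∎

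### B.5 Theorem 5

Treat one component of $\theta$. Put $s_t=\partial_\theta F_t/\pi_t$, and define $v_0=0$ and $v_t=s_t+J_tv_{t-1}$, with $J_1=0$. Both $s_t$ and $J_t$ vanish when $x_t\in\{0,1\}$, so $v$ is causal. Differentiation gives
$$\frac{\partial_t(\pi_tv_t)}{\pi_t}+v_{t-1}\,\partial_{t-1}\log\pi_t=\partial_\theta\log\pi_t.$$
Summing over $t$ yields $\mathcal Sv=\partial_\theta\log\pi=\partial_\theta(\ell_\theta-L)$.

Expand $v_t=\sum_{r=0}^{t-1}J_t\cdots J_{t-r+1}s_{t-r}$, and let $v_t^{[m]}$ retain the terms with $r<m$. This is a causal field of memory $m$.

The hypotheses bound $\pi_t$ above and below, and bound the derivatives of $s_t$ and $J_t$ that occur in Lemma 3. Each variable appears in at most two factors of a term, and two differentiations alter at most two factors. The contribution of term $r$ to each bound in Lemma 3 is therefore at most $C(r+1)\rho^r$. So that lemma applies to $\pm v^{[m]}$ with $B$ independent of $T$ and $m$.

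Only the first factor of each term depends on $x_t$, which gives $|\mathcal S(v-v^{[m]})|\le CT\rho^m$. Average (9) over $k$, and use (8) and $D\le TM^{m+1}$. ∎

### B.6 Theorem 6

Write $\pi=\mathcal N(\mu,\Sigma)$. The parameters in (4) correspond diffeomorphically to maps $z=b+A\epsilon$, with $A$ lower triangular and $A_{jj}=\sigma_j>0$. The fields $v_\delta$ are therefore all fields $v(z)=c+H(z-\mu)$ with $H$ lower triangular.

**Part 1.** Let $m_1=\mathbb E_Q(z-\mu)$ and $m_2=\mathbb E_Q(z-\mu)(z-\mu)^\top-\Sigma$. Then
$$Q(\mathcal Sv)=-c^\top\Sigma^{-1}m_1-\operatorname{tr}(H^\top\Sigma^{-1}m_2).\tag{13}$$
This vanishes for all $c,H$ exactly when $m_1=0$ and $\Sigma^{-1}m_2$ is strictly upper triangular. Such a matrix is nilpotent. It is also similar to the symmetric matrix $\Sigma^{-1/2}m_2\Sigma^{-1/2}$, so it is zero. Finally, $\nabla_\theta\ell_\theta$ is quadratic in $z$, so matching two moments makes $\hat g_\theta$ unbiased.

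**Part 2.** Let $\mathcal C$ be the set of pairs of first and second moments of probability measures bounded by $N^T\mathcal N(0,I)$. It is convex, and it is compact by weak-* compactness of the densities. All its covariance matrices are nonsingular.

Given a point of $\mathcal C$ with mean $\bar\epsilon$ and covariance $W$, use lower Cholesky factors to set
$$A=\operatorname{chol}(\Sigma)\operatorname{chol}(W)^{-1},\qquad b=\mu-A\bar\epsilon.$$
Run the filter with this proposal and record the first two moments of the output's noise $A^{-1}(z-b)$. They lie in $\mathcal C$ by Lemma 1. The resulting map is continuous, by (5) and dominated convergence over the Gaussian noise. At a Brouwer fixed point, $Q$ has mean $\mu$ and covariance $AWA^\top=\Sigma$.

**Part 3.** With the inputs detached, the flow is
$$\dot\psi_j=\mathbb E_Q[(1,z_{1:j-1})\,\partial_j\ell_\theta],\qquad\dot\sigma_j=\mathbb E_Q[\epsilon_j\,\partial_j\ell_\theta]+1/\sigma_j.$$
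Put $\Phi=\frac12\sum_j(\|\psi_j\|^2+(\sigma_j-1)^2)$. Then
$$\dot\Phi=n+\mathbb E_Q[(z-\epsilon)\cdot\nabla_z\ell_\theta]-\sum_j\sigma_j^{-1}\le C-c_0(\|b\|^2+\|A\|_F^2)-\sum_j\sigma_j^{-1}$$
for some $c_0>0$. Here we used $\nabla_z\ell_\theta=-\Sigma^{-1}(z-\mu)$, the bound $\mathbb E_Q\|\epsilon\|^2\le nN^T$, and uniform positive definiteness over $\mathcal C$ of the second moment matrix of $(1,\epsilon)$.

The right side is negative outside a compact set of parameters, so $\phi$ stays bounded. Then $\dot\sigma_j\ge1/\sigma_j-C$ keeps $\sigma_j$ away from zero, and solutions exist for all time.

The components of $\dot\psi_j$, together with
$$\frac{d}{d\tau}\,\frac{\|\psi_j\|^2+\sigma_j^2}{2}=\mathbb E_Q[1+z_j\partial_j\ell_\theta],$$
are the values $Q(\mathcal Sv)$ on a basis of the fields above. They are derivatives of bounded functions, so their time averages are $O(1/\tau)$. By part 1, the linear map from $(m_1,m_2)$ to these values is injective. The averages of $m_1$, $m_2$ and the score bias are thus also $O(1/\tau)$. ∎

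### B.7 Theorem 7

Let $x_1$ be uniform on $[0,1]$, and let
$$p_\theta(x_2\mid x_1)=1+\tfrac12\cos\theta\,(2x_1-1)(2x_2-1),\qquad x_2\in[0,1].$$
Let $y_1$ be independent of the states, with density proportional to $\exp(-\kappa\sqrt{1+(y_1-\theta)^2})$. Let $y_2$ be Bernoulli with parameter $(1+x_2)/3$. We observe $y_1=0$ and $y_2=1$.

The marginal of $x_2$ is uniform, so $L(\theta)=\text{const}-\kappa\sqrt{1+\theta^2}$. Assumption 1 holds, and $\nabla L(\theta_k)\to0$ implies $\theta_k\to0$. This proves part 1 for every $\kappa>0$.

The posterior density of $x_1$ is $\beta_\theta(x)=1+\cos\theta\,(2x-1)/18$. The gap $L-\mathbb E\log\hat Z$ does not depend on $\kappa$. We claim that its infimum $c_N$ over $|\theta|\le1$ and all proposals is positive.

Suppose instead that the gap tends to zero along a sequence, with $\theta\to\theta_*\in[-1,1]$. Put $X=\hat Z/Z$, which has mean one. The gap is the Kullback–Leibler divergence from the filter's law to its reweighting by $X$. Pinsker's inequality gives $\mathbb E|X-1|\to0$. Since
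$$\mathbb E[X\mid x_1^1]=1+\frac1N\Big(\frac{\beta_\theta(x_1^1)}{q_1(x_1^1)}-1\Big),$$
we obtain $q_1\to\beta_{\theta_*}$ in $L^1$, and almost everywhere along a subsequence. The conditional expectation
$$X'=\mathbb E[X\mid x_1^{1:N},a_2^{1:N}]=\Big(\frac1N\sum_i\frac1{q_1(x_1^i)}\Big)\Big(\frac1N\sum_j\beta_\theta(x_1^{a_2^j})\Big)$$
also tends to one in $L^1$. By Fatou's lemma, $X'=1$ almost surely when $\theta=\theta_*$ and $q_1=\beta_{\theta_*}$.

However, with positive probability all ancestors equal 1. On that event $X'=N^{-1}\sum_i\beta_{\theta_*}(x_1^1)/\beta_{\theta_*}(x_1^i)$. This almost surely differs from one, because $\beta_{\theta_*}$ is strictly increasing and $N\ge2$. The contradiction proves $c_N>0$.

Now choose $\kappa=c_N/2$. For $|\theta|\le1$, every proposal gives a bound of at most $L(0)-2\kappa$. At the first positive zero of $\cos\theta$ we have $\beta_\theta=1$, and proposing from the posterior gives $\hat Z=Z$. The bound there exceeds $L(0)-\kappa$, because $\sqrt{1+\theta^2}<2$. This proves part 2. ∎
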